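# Three Values Suffice: Regression under Unknown Selection and Unknown Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

How much must one know about the filter, or about the noise, in order to undo selection bias? We consider the regression $Y=f(X)+\xi$ when the outcome is revealed with a probability $s(Y)$ that depends on its own value. Kher, Lee, Mehrotra and Zampetakis recently showed that a linear $f$ is identifiable under outcome-only censoring if the noise is Gaussian. We show that no model of the noise is needed. What matters is the number of values that $f$ takes.

Let $s$ be an unknown positive measurable function, and let the noise have an unknown density with locally integrable logarithm. If $f$ takes at least three values, it is identified up to an additive constant. If it takes exactly two, then for every bounded density of this kind some filter defeats identification. We use no continuous instrument, completeness condition or tail restriction.

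Under regularity conditions on a bounded window, we also give an estimator with sample complexity $\widetilde O(\log N/(\gamma\varepsilon)^2)$. Here $N$ is a covering number of the regression class alone, and $\gamma$ measures how far $f$ is from being two-valued. The dependence on $\gamma$ and $\varepsilon$ is optimal up to logarithms. In particular, a two-arm trial with outcome-dependent dropout can require $e^{\Omega(1/\varepsilon)}$ subjects even under overlap, while three arms with distinct effects require only $\widetilde O(1/\varepsilon^2)$. Finally, we study when the filter is identified and extend the analysis to truncated data.

## 1 Introduction

Whether an outcome is recorded often depends on the outcome itself. Patients who do badly leave a trial, bidders with low values stay out of an auction, and faint objects are missing from a sky survey. Every correction for this bias rests on assumptions, and much of the work since Heckman [Hec79] asks which of them can be dropped.

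Kher, Lee, Mehrotra and Zampetakis [KLMZ26] pose this question in a general form. In their model $Y=f^\star(X)+\xi$, and $Y$ is revealed with probability $s^\star(X,Y)$. They show that $f^\star$ is identifiable exactly when different regressors produce different observed kernels $s(x,y)\,q(y-f(x))$, where $q$ is the noise density. This criterion must be checked class by class. For selectors that depend only on the outcome, they check it under Gaussian noise.

Other treatments of outcome-only selection model the filter, restrict its behavior at infinity, or use a continuously varying covariate. None of these options is attractive in, say, a trial with a few arms and outcomes of unknown shape. We therefore ask:

> *If neither the outcome filter nor the noise distribution is modeled, how much variation in the regression function is needed to recover it?*

The question arises in several settings.

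1. **Trials with Dropout.** Each arm shifts the outcome by an unknown amount. Subjects drop out with a probability that is an unknown function of their outcome. The covariate takes only as many values as there are arms.
2. **Auctions with Entry Costs.** A bidder enters when her value exceeds a random cost. The analyst sees a few categories of bidders and knows neither the distribution of values nor that of costs.
3. **Detection Pipelines.** An instrument keeps a signal with a probability determined by its strength. After several undocumented cuts, this probability need not be monotone or smooth.

### 1.1 Our Contributions

**Main Result (Section 4).** The answer is three values. When $f^\star$ takes at least three values, it is identified up to a constant for every positive filter and every noise density with locally integrable logarithm (Theorem 4.1). This includes all positive continuous densities. If the noise is known to be positive and real analytic, the filter may vanish outside any set of positive measure. Two values do not suffice in either case.

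The identification is stable. We estimate $f^\star$ at the parametric rate, up to logarithms, with no smoothness or complexity restriction on the filter (Theorem 4.3). A matching lower bound shows how the problem deteriorates as two of the three values merge (Theorem 4.7).

**Applications (Section 5).**

1. The filter is identified when the values of $f^\star$ do not lie in an arithmetic progression. When they do, no filter bounded away from one is identified.
2. If the covariates of rejected samples are also hidden, three values still suffice unless a local average of $\log q$ has Gaussian or log-gamma form.
3. Three arms, or three categories of bidders, identify the effects in the scenarios above.

**Comparison to [KLMZ26].** For covariates whose support has nonempty interior, Theorem 4.1 extends their Theorem 5.5 from Gaussian noise to all positive analytic noise. Their estimation result, Theorem 4.3, needs a rate function and finite covers of the selector, noise and covariate classes. The class of measurable filters has no finite cover at small scales, so that result does not apply here. We prove that the rate function is linear, and our bound contains only the covering number of the regression class.

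### 1.2 Illustration: Why Two Values Are Not Enough

Suppose $f$ takes two values $t_0\ne t_1$, with midpoint $m$. Let $q$ be any positive density bounded by $M$, and consider the filter $s(y)=q(y-m)/M$. Put $d=|t_1-t_0|/4$ and
$$
\tilde f=\frac{f+m}{2},\qquad \tilde q(v)=\frac{q(v-d)\,q(v+d)}{Z},\qquad \tilde s\equiv \frac ZM,
$$
where $Z\in(0,M]$ normalizes $\tilde q$. Since $\{\tilde f(x)-d,\ \tilde f(x)+d\}=\{f(x),m\}$, we have
$$
s(y)\,q(y-f(x))=\tilde s(y)\,\tilde q(y-\tilde f(x)). \tag{1}
$$
The data are thus indistinguishable from a trial with *half the effect* in which subjects drop out completely at random. Our main theorem says that a third value rules out every such coincidence.

### 1.3 Related Work

**Nonignorable Missing Data.** A covariate that affects the outcome but not the filter is called a shadow variable or nonresponse instrument. With a parametric outcome model, the filter can be left unspecified [TLR03, ZM22]. See also [MDG16] for normal and normal-mixture outcomes.

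D'Haultfœuille [DH10] obtains nonparametric identification from a completeness condition. Completeness cannot hold when the instrument has finite support and the outcome is continuous. Beppu and Morikawa [BM24] address that case by restricting the response mechanism and assuming a monotone likelihood ratio. D'Haultfœuille and Maurel [DM13] instead use the behavior of the filter and the noise at infinity. We replace these conditions with additivity of the noise.

**Additive Noise Models and Unknown Truncation.** The closest work is that of Zhang, Zhang, Huang, Schölkopf and Glymour [ZZH+16], who study identifiability of additive noise models from outcome-selected samples. Their analysis, like that of [ZH09], differentiates the log-density. It therefore concerns smooth models with a continuous covariate, and it does not give a threshold on the number of values or a convergence rate.

For linear regression with Gaussian noise and an unknown survival set, [LMZ24, KMKC26] give algorithms, the latter in polynomial time. We treat unknown noise, but we do not obtain running time polynomial in the dimension.

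**Identification from Finitely Many Shifts.** Discrete instruments identify nonseparable triangular models through functional equations [DF15, Tor15]. Our result is similar in spirit, although the model and the proof differ. In imaging, [KLL91] separate an unknown detector gain from an unknown scene using exposures with known shifts. Here the shifts are the unknowns.

Our proofs borrow three classical tools: the sign-counting argument behind the Descartes–Laguerre rule [PS76], one-step bias correction with sample splitting (see [CCD+18]), and selection among candidates by pairwise tests [Yat85].

## 2 Preliminaries

*Measures and functions.* We write $\nu$ for Lebesgue measure and $*$ for convolution on $\mathbb R$. All functions are measurable. Primes denote derivatives, and tildes denote alternative parameters.

*Triples.* Triples $t=(t_0,t_1,t_2)\in\mathbb R^3$ are indexed modulo 3, and
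$$
\operatorname{gap}(t)=\min_{i\ne j}|t_i-t_j|,\qquad \operatorname{osc}(t)=\max_{i,j}|t_i-t_j|.
$$
We write $\mathbf X=(X_0,X_1,X_2)$ for three independent covariates and $f(\mathbf X)$ for the triple $(f(X_i))_i$.

*Constants.* The positive constants $c,C$ may change from line to line. In Section 4.2 and Appendix A they depend only on the parameters $T,L,\eta$ of Assumption 1. In Section 4.3 they are absolute.

## 3 Model of Regression with Outcome-Only Selection

We use the model of [KLMZ26] with selectors that ignore the covariate.

**Definition 1 (Outcome-Only Selection).** An instance consists of a covariate law $\mathcal D$ on $\mathcal X$, a regressor $f:\mathcal X\to\mathbb R$, a noise density $q$, and a filter $s:\mathbb R\to[0,1]$. Draw $X\sim\mathcal D$ and $\xi\sim q$ independently and set $Y=f(X)+\xi$. The analyst sees $(X,Y)$ with probability $s(Y)$ and sees $(X,\emptyset)$ otherwise.

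The *observed kernel* is $k(x,y)=s(y)\,q(y-f(x))$. Two instances are *equivalent* if they induce the same law of the observations. This happens exactly when they have the same $\mathcal D$ and their kernels agree $(\mathcal D\otimes\nu)$-a.e.

**Families of Filters and Noise.** We consider two pairs of classes.

- $(\mathbb S_+,\mathbb Q_{\log})$: filters that are positive a.e., and densities whose logarithm is locally integrable.
- $(\mathbb S_{\rm all},\mathbb Q_{\rm an})$: filters that are not a.e. zero, and positive real-analytic densities.

**Main Questions.** A constant can always be moved from $f$ to $\xi$. We therefore ask when $f$ is identified, and how fast it can be estimated, in the distance
$$
\operatorname{dist}(f,g)=\min_{\beta\in\mathbb R}\ \mathbb E\,|f(X)-g(X)-\beta|.
$$

## 4 Our Results

Section 4.1 settles identification. Section 4.2 gives the estimator, and Section 4.3 gives the lower bound.

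### 4.1 Characterization of When $f^\star$ Is Identifiable

> **Condition 1 (Three values).** The support of the law of $f(X)$ contains at least three points.

The condition involves neither the filter nor the noise. The three values need not be known.

**Theorem 4.1 (Characterization).** *Let $(\mathbb S,\mathbb Q)$ be either $(\mathbb S_+,\mathbb Q_{\log})$ or $(\mathbb S_{\rm all},\mathbb Q_{\rm an})$. Fix $\mathcal D$ and $f$.*

1. *Suppose Condition 1 holds. If $(f,s,q)$ and $(\tilde f,\tilde s,\tilde q)$ are equivalent, with $s,\tilde s\in\mathbb S$ and $q,\tilde q\in\mathbb Q$, then $\tilde f-f$ is constant $\mathcal D$-a.e.*
2. *Suppose $f(X)$ takes exactly two values. Then for every bounded $q\in\mathbb Q$ there are $s,\tilde s\in\mathbb S$ and $\tilde q\in\mathbb Q$ such that $(f,s,q)$ is equivalent to $(\tilde f,\tilde s,\tilde q)$, where $\tilde f=f/2+\mathrm{const}$.*

A constant $f$ is also identified, since in both classes two different translates of $\tilde q$ cannot agree a.e. on $\{\tilde s>0\}$. So two is the only number of values for which identification fails.

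**Remark (On the hypotheses).** One of the two restrictions is needed. Take any $f\le0$, the filter $s(y)=\frac12\mathbb 1\{y\ge0\}$, and $q(v)=\frac12e^{-|v|}$. This instance is equivalent to the one with $\tilde f=2f$, $\tilde s(y)=e^{-y/2}\mathbb 1\{y\ge0\}$ and $\tilde q(v)=\frac14e^{-|v|/2}$.

The proof of Theorem 4.1 uses an operator that removes both the filter and the noise. Think of $t\in\mathbb R^3$ as three true regression values and of $u\in\mathbb R^3$ as a guess for them. Define
$$
\chi_i(v)=\mathbb 1\{v\ge u_{i+1}\}-\mathbb 1\{v\ge u_{i+2}\},\qquad K_{t,u}(v)=\sum_i\chi_i(v-t_i),\qquad W_{t,u}(v)=\int_{-\infty}^vK_{t,u}.
$$
For every locally integrable $b$,
$$
\sum_i\chi_i=0,\qquad K_{u,u}=0,\qquad \sum_i\chi_i*\big[b(\cdot-t_i)\big]=K_{t,u}*b. \tag{2}
$$
The middle identity holds because each sum $u_i+u_j$ with $i\neq j$ occurs once with each sign.

Now convolve the three log-kernels with $\chi_0,\chi_1,\chi_2$ and add. The filter always cancels, and the noise cancels too if the guess is right. The next lemma describes what remains when the guess is wrong.

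**Lemma 4.2 (Structure of the residual kernel).** *Let $t,u\in\mathbb R^3$ and $I=[\min t+\min u,\ \max t+\max u]$. Then $W=W_{t,u}$ is supported in $I$, and the following hold.*

1. *There is $v_0\in I$ with*
$$
\Big|\int(v-v_0)W(v)\,dv\Big|\ \ge\ \tfrac14\operatorname{gap}(t)\operatorname{osc}(u)\operatorname{osc}(u-t).
$$
2. *There are a sign $\sigma\in\{\pm1\}$ and a continuous $J\ge0$ supported in $I$ such that either*
   - **(A)** *$\sigma W=J$, or*
   - **(B)** *$J$ is $C^1$ and $\sigma W=\lambda J-J'$ for some $\lambda\in\mathbb R$.*

*Proof.* Put $P_i=t_i+u_{i+1}$ and $M_i=t_i+u_{i+2}$. Then $W(v)=\sum_i[(v-P_i)_+-(v-M_i)_+]$. This vanishes outside $I$ because $\sum_iP_i=\sum_iM_i$. For smooth $\phi$, integration by parts gives
$$
\int\phi''W=\sum_i\big[\phi(P_i)-\phi(M_i)\big].
$$

**Part 1.** Let $e=u-t$. Relabeling the indices changes $W$ by at most a sign. We may therefore assume that $|u_1-u_0|=\operatorname{osc}(u)$ and $|e_2-e_1|\ge|e_2-e_0|$. The latter implies $|e_2-e_1|\ge\operatorname{osc}(e)/2$.

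Translating $t$ or $u$ translates $W$ and $I$ together, so we may also assume $t_0=u_0=0$. Taking $\phi=v^2/2$ and $\phi=v^3/6$ gives
$$
\int W=t_1u_2-t_2u_1,\qquad \int vW=\tfrac12\big[t_1u_2(t_1+u_2)-t_2u_1(t_2+u_1)\big].
$$
With $v_0=(t_1+u_2)/2\in I$, we obtain $\int(v-v_0)W=\frac12\,t_2u_1(e_2-e_1)$. Since $|t_2|\ge\operatorname{gap}(t)$, the bound follows.

**Part 2.** The function $K_{t,u}$ is integer-valued and compactly supported, and its total variation is at most 6. It cannot alternate in sign at four points, since that needs variation at least 8. As $W$ vanishes at both ends of $I$, it follows that $W$ cannot alternate in sign at three points. So $W$ changes sign at most once.

If $W$ does not change sign, (A) holds. Otherwise choose $\sigma$ and $w$ so that $U=-\sigma W$ is nonnegative to the left of $w$ and nonpositive to its right. The map
$$
\lambda\mapsto\int e^{-\lambda(v-w)}U(v)\,dv
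$$
increases strictly from $-\infty$ to $+\infty$. Let $\lambda$ be its root and set
$$
J(v)=e^{\lambda v}\int_{-\infty}^ve^{-\lambda r}U(r)\,dr.
$$
The integral rises from zero and then falls back to zero. Hence $J\ge0$ is supported in $I$, and $J'-\lambda J=U$. This is (B). ∎

*Proof of Theorem 4.1.* Part 2 is the construction (1), which stays within both pairs of classes. We prove Part 1.

**Step 1 (Reduction to a triple).** By Fubini's theorem there is a set $\mathcal X_0$ of full measure such that, for each $x\in\mathcal X_0$, the two kernels agree for a.e. $y$. Call a triple in $\mathcal X_0$ *separated* if its three $f$-values are distinct. Condition 1 provides one such triple, and every other point of $\mathcal X_0$ forms a separated triple with two of its members. It therefore suffices to show that $\tilde f-f$ is constant on each separated triple.

Fix one, and write $t_i=f(x_i)$ and $u_i=\tilde f(x_i)$. Almost everywhere on $\{s>0\}$,
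$$
q(y-t_i)\,\tilde q(y-u_j)=q(y-t_j)\,\tilde q(y-u_i).
$$
For $(\mathbb S_+,\mathbb Q_{\log})$ this covers a.e. $y\in\mathbb R$. For $(\mathbb S_{\rm all},\mathbb Q_{\rm an})$ the identity extends to all $y$ by analyticity. Put $b=\log q$ and $\tilde b=\log\tilde q$. In both cases there is a locally integrable $a$ with
$$
b(y-t_i)=a(y)+\tilde b(y-u_i)\quad\text{a.e.},\qquad i=0,1,2. \tag{3}
$$
If $u$ were constant, then $q$ would be periodic, which is impossible for a density. So $\operatorname{osc}(u)>0$.

**Step 2 (A convolution equation).** Convolve (3) with $\chi_i$ and sum over $i$. By (2), we get $K_{t,u}*b=0$. Since $K_{t,u}*b$ is the derivative of $W_{t,u}*b$, the latter is constant.

**Step 3 (No density solves it).** Suppose $u-t$ is not constant. Then $W_{t,u}\neq0$ by Lemma 4.2(1), so the function $J$ of Lemma 4.2(2) is nonzero. Let $G=(J*b)/\|J\|_1$. Jensen's inequality gives $e^G\le(J*q)/\|J\|_1$, and therefore
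$$
\int_{\mathbb R}e^{G}\le1. \tag{4}
$$
In case (A), $G$ is constant. In case (B), $\lambda G-G'$ is constant, so $G$ is affine or has the form $\alpha+\beta e^{\lambda z}$. In every case $G$ is finite and monotone. Then $e^G$ is bounded below by a positive constant on a half-line, which contradicts (4). ∎

### 4.2 Estimating $f^\star$ from Finitely Many Samples

The quantitative form of Condition 1 is a lower bound on the following number.

**Definition 2 (Spread).** The spread of $f$ is $\gamma(f)=\mathbb E\operatorname{gap}(f(\mathbf X))$.

The spread is positive exactly when Condition 1 holds.

#### 4.2.1 Technical Overview

There are two obstacles. First, the proof above reaches its contradiction at infinity, where a finite sample contains no data. We replace that step by a comparison on a bounded window. Lemma 4.4 constructs bounded test functions that detect a wrong guess whenever the noise density is higher in the middle of the window than at its ends. The same test functions work for all such densities.

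Second, the tests are linear in $\log k$, and a measurable filter cannot be learned at any uniform rate. We handle this by binning the outcomes at width $h$, which preserves the product form of $k$ up to $O(h)$. With about $h^{-2}$ samples, a pilot fit estimates the binned log-kernel to accuracy $\sqrt h$. A one-step correction squares this error, so each test is evaluated to accuracy $O(h)$.

#### 4.2.2 The Estimation Result

Let $\mathbb F$ be a known class containing $f^\star$. Let $N(h)$ be the size of a known $h$-cover $\mathcal N\subseteq\mathbb F$ in $L_1(\mathcal D)$. A sup-norm cover will do, and then nothing needs to be known about $\mathcal D$.

**Theorem 4.3 (Finite-Sample Estimation).** *Suppose Assumption 1 below holds, and fix $h,\delta\in(0,1/2)$. There is an estimator that, given $n\ge h^{-2}\log\frac{N(h)}{h\delta}$ samples, outputs $\hat f$ such that, with probability at least $1-\delta$,*
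$$
\gamma(f^\star)\cdot\operatorname{dist}(\hat f,f^\star)\le Ch.
$$
*In particular, if $\gamma(f^\star)\ge\gamma>0$, then error $\varepsilon\in(0,1)$ is achieved with*
$$
n=O\Big(\frac1{\gamma^2\varepsilon^2}\,\log\frac{N(\gamma\varepsilon/C)}{\gamma\varepsilon\delta}\Big).
$$

For linear functions with coefficients and covariates in the unit ball of $\mathbb R^d$, the bound is $\widetilde O(d/(\gamma\varepsilon)^2)$. For constant spread, this is the usual rate for regression without selection, up to logarithms.

**Assumption 1 (Regularity on a Window).** There are known constants $T>4$, $L\ge1$ and $\eta\in(0,1]$ such that, with $b=\log q^\star$:

1. Every $f\in\mathbb F$ satisfies $|f|\le1$.
2. On $[-T-2,T+2]$, the function $b$ is $L$-Lipschitz and $|b|\le L$.
3. $b(v)\ge b(w)+1/L$ whenever $|v|\le2$ and $T-2\le|w|\le T+2$.
4. $s^\star\ge\eta$ on $\mathcal Y=[-T-1,T+1]$.

For a bounded class, Item 1 only fixes the units. Items 2 and 3 hold, for suitable $T$ and $L$, for every positive $C^1$ density that vanishes at infinity. The density may be skewed, multimodal or heavy-tailed. Outside the window, both the noise and the filter are arbitrary and may vanish.

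The main ingredient is the following lemma.

**Lemma 4.4 (Universal tests).** *For all $t,u\in[-1,1]^3$ there are functions $\psi_0,\psi_1,\psi_2:\mathbb R\to[-1,1]$ that vanish outside $\mathcal Y$, sum to zero, and depend only on $(t,u,T)$, with the following property. For any $b$ satisfying Items 2 and 3, define*
$$
\Psi_{t,u}(r)=\sum_i\int\psi_i(y)\,b(y-r_i)\,dy,\qquad r\in[-1,1]^3.
$$
*Then*
$$
\Psi_{t,u}(u)=0\qquad\text{and}\qquad\Psi_{t,u}(t)\ge\frac{\operatorname{gap}(t)\operatorname{osc}(u-t)}{8TL}.
$$

*Proof.* Suppose first that $u$ is constant. Choose $i\ne j$ with $t_j-t_i=\operatorname{osc}(t)$. Set $\psi_i=-\psi_j=\mathbb 1_{[-T,0]}$ and let the third function be zero. Then $\Psi_{t,u}(u)=0$ and
$$
\Psi_{t,u}(t)=\int_{-t_j}^{-t_i}\big(b(v)-b(v-T)\big)\,dv\ge\frac{\operatorname{osc}(t)}{L}.
$$
This suffices because $\operatorname{osc}(t)=\operatorname{osc}(u-t)$ and $\operatorname{gap}(t)\le1$.

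Now let $u$ be nonconstant. Take $W,v_0,\sigma,J$ from Lemma 4.2, noting that $I\subseteq[-2,2]$. For a weight $\omega:[-T,T]\to[0,1]$ chosen below, set
$$
\psi_i(y)=\frac{\sigma}{\operatorname{osc}(u)}\int_{-T}^T\omega(z)\,\chi_i(z-y)\,dz.
$$
Each $\chi_i$ is supported in $[-1,1]$ and has $\|\chi_i\|_1\le\operatorname{osc}(u)$. This gives the required bound and support. By (2), the $\psi_i$ sum to zero, $\Psi_{t,u}(u)=0$, and
$$
S:=\operatorname{osc}(u)\,\Psi_{t,u}(t)=\int_{-T}^T\omega\cdot(\sigma W*b)'.
$$
Let $G=J*b$ and $\mu=|\int(v-v_0)W|$. Item 3 gives $G(0)-G(\pm T)\ge\|J\|_1/L$. By Lemma 4.2(1), it is enough to show that $S\ge\mu/(2TL)$.

**Case (A).** Take $\omega=\mathbb 1_{[-T,0]}$. Since $|v-v_0|\le4$ on $I$,
$$
S=G(0)-G(-T)\ge\frac{\|J\|_1}{L}\ge\frac{\mu}{4L}.
$$

**Case (B).** Take
$$
\omega(z)=\frac{1-e^{-\lambda(T+z)}}{1-e^{-\lambda T}}\quad(z\le0),\qquad \omega(z)=\frac{e^{\lambda(T-z)}-1}{e^{\lambda T}-1}\quad(z\ge0).
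$$
Here and below, expressions at $\lambda=0$ are read as limits. The weight is continuous, lies in $[0,1]$, and vanishes at $\pm T$. Moreover, $\omega'+\lambda\omega$ equals $A_-$ on $(-T,0)$ and $-A_+$ on $(0,T)$, where
$$
A_-=\frac{\lambda}{1-e^{-\lambda T}}>0,\qquad A_+=\frac{\lambda}{e^{\lambda T}-1}>0.
$$
Their sum is $A=\lambda\coth(\lambda T/2)\ge\max\{|\lambda|,2/T\}$. Integrating by parts,
$$
S=\int_{-T}^T\omega\,(\lambda G'-G'')=A_-\big(G(0)-G(-T)\big)+A_+\big(G(0)-G(T)\big)\ge\frac{A\|J\|_1}{L}.
$$
On the other hand,
$$
\mu=\Big|\int\big(1+\lambda(v-v_0)\big)J(v)\,dv\Big|\le(1+4|\lambda|)\|J\|_1\le2TA\|J\|_1.
$$
The last two displays give $S\ge\mu/(2TL)$. ∎

With fixed tie-breaking rules, this construction is measurable in $(t,u)$.

*Proof of Theorem 4.3.* Write $N=N(h)$, and fix $g_0\in\mathcal N$ with $\mathbb E|g_0(X)-f^\star(X)|\le h$.

**Step 1 (Binning).** Partition $\mathcal Y$ into $O(1/h)$ intervals of length at most $h$. Replace each observed outcome in $\mathcal Y$ by a uniformly random point $V$ of its bin. For all other samples, terms involving $V$ are defined to be zero.

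Given $X=x$, the sub-density of $V$ is the bin average of $k(x,\cdot)$. Denote it by $e^{\ell(x,y)}$. Let $a(y)\in[\log\eta,0]$ be the logarithm of the bin average of $s^\star$. By Item 2,
$$
\big|\ell(x,y)-a(y)-b(y-f^\star(x))\big|\le Lh\qquad(y\in\mathcal Y). \tag{5}
$$

**Step 2 (A pilot fit).** Let $\mathcal H$ consist of all functions $\phi(x,y)=\alpha(y)+\beta(y-g(x))$, where

- $g\in\mathcal N$;
- $\alpha:\mathcal Y\to[\log\eta,0]$ is constant on each bin;
- $\beta:[-T-2,T+2]\to[-L,L]$ is constant on each cell of a fixed partition into $O(1/h)$ intervals of length at most $h$.

Using the first $\lfloor n/2\rfloor$ samples, choose $\hat\ell\in\mathcal H$ to minimize the empirical mean of
$$
\Lambda_\phi=\int_{\mathcal Y}e^{\phi(X,y)}\,dy-\phi(X,V).
$$
The following estimate is proved in Appendix A.

**Lemma 4.5.** *With probability at least $1-\delta/2$, we have $\mathbb E_X\int_{\mathcal Y}(\hat\ell-\ell)^2(X,y)\,dy\le Ch$.*

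From now on we condition on the first half of the sample and assume that this bound holds.

**Step 3 (The estimator).** Form $\lfloor n/6\rfloor$ disjoint triples from the remaining samples. For $g,\tilde g\in\mathcal N$ and a triple $(X_i,V_i)_i$, take the functions $\psi_i$ of Lemma 4.4 with $u=g(\mathbf X)$ and $t=\tilde g(\mathbf X)$. Define
$$
Z_{g,\tilde g}=\sum_i\Big[\int\psi_i(y)\,\hat\ell(X_i,y)\,dy+\psi_i(V_i)\,e^{-\hat\ell(X_i,V_i)}\Big].
$$
Let $\bar Z_{g,\tilde g}$ be the average over the triples. It measures the evidence against $g$ and in favor of $\tilde g$. The estimator is
$$
\hat f\in\arg\min_{g\in\mathcal N}\ \max_{\tilde g\in\mathcal N}\ \bar Z_{g,\tilde g}.
$$

**Step 4 (Accuracy of the tests).** We have
$$
\mathbb E[Z_{g,\tilde g}\mid\mathbf X]=\sum_i\int\psi_i(y)\,\big(\hat\ell+e^{\ell-\hat\ell}\big)(X_i,y)\,dy.
$$
Both $\ell$ and $\hat\ell$ are bounded, so $\hat\ell+e^{\ell-\hat\ell}=1+\ell+O((\ell-\hat\ell)^2)$. Substitute (5). The term $1+a(y)$ disappears because $\sum_i\psi_i=0$. Lemma 4.5 then gives
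$$
\mathbb E Z_{g,\tilde g}=\mathbb E\,\Psi_{\tilde g(\mathbf X),g(\mathbf X)}\big(f^\star(\mathbf X)\big)+O(h).
$$
The function $\Psi_{t,u}$ is $C$-Lipschitz, so replacing $f^\star$ by $g_0$ costs another $O(h)$. Also $|Z_{g,\tilde g}|\le C$. By Hoeffding's inequality and a union bound over $N^2$ pairs, with probability at least $1-\delta/2$,
$$
\Big|\bar Z_{g,\tilde g}-\mathbb E\,\Psi_{\tilde g(\mathbf X),g(\mathbf X)}\big(g_0(\mathbf X)\big)\Big|\le Ch\qquad\text{for all }g,\tilde g\in\mathcal N. \tag{6}
$$

For $g=g_0$, the expectation in (6) is zero by Lemma 4.4. Hence $\max_{\tilde g}\bar Z_{g_0,\tilde g}\le Ch$, and the definition of $\hat f$ gives $\bar Z_{\hat f,g_0}\le Ch$.

Now apply (6) with $(g,\tilde g)=(\hat f,g_0)$ and use the lower bound of Lemma 4.4. With the expectation over a fresh triple,
$$
\mathbb E\big[\operatorname{gap}(g_0(\mathbf X))\operatorname{osc}((\hat f-g_0)(\mathbf X))\big]\le Ch.
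$$
The integrand is Lipschitz in $g_0(\mathbf X)$, so we may replace $g_0$ by $f^\star$. Writing $e=\hat f-f^\star$, we obtain
$$
B:=\mathbb E\big[\operatorname{gap}(f^\star(\mathbf X))\operatorname{osc}(e(\mathbf X))\big]\le Ch.
$$

**Step 5 (From triples to distance).** Draw two more independent covariates $X_3,X_4$, and let $\Gamma=\operatorname{gap}(f^\star(\mathbf X))$. The value $f^\star(X_3)$ is at distance less than $\Gamma/2$ from at most one entry of $f^\star(\mathbf X)$. So $X_3$ and some pair from $\mathbf X$ form a triple with gap at least $\Gamma/2$. The same holds for $X_4$.

The two pairs share a point $X_j$, and
$$
|e(X_3)-e(X_4)|\le|e(X_3)-e(X_j)|+|e(X_j)-e(X_4)|.
$$
Consider the six triples formed by $X_3$ or $X_4$ and a pair from $\mathbf X$. It follows that $\Gamma\,|e(X_3)-e(X_4)|$ is at most twice the sum of $\operatorname{gap}(f^\star)\operatorname{osc}(e)$ over these triples. Taking expectations,
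$$
\gamma(f^\star)\operatorname{dist}(\hat f,f^\star)\le\gamma(f^\star)\,\mathbb E|e(X_3)-e(X_4)|\le12B\le Ch.\qquad∎
$$

**Remark 4.6 (The rate function).** Let two instances satisfy Assumption 1, with kernels $k$ and $\tilde k$. Apply the tests with $t=f(\mathbf X)$ and $u=\tilde f(\mathbf X)$ to $\log k-\log\tilde k$. Both filters and $\tilde q$ cancel, leaving $\Psi_{t,u}(t)$. Since the kernels are bounded below on $\mathcal Y$, Step 5 gives
$$
\|k-\tilde k\|_{L_1(\mathcal D\otimes\nu)}\ge c\,\gamma(f)\operatorname{dist}(f,\tilde f).
$$
So, for regressors with spread at least $\gamma$, the estimation condition of [KLMZ26] holds modulo additive constants with $R(\varepsilon)=c\gamma\varepsilon$.

#### 4.2.3 Computational Considerations

For each $g\in\mathcal N$, the pilot objective is convex in $(\alpha,\beta)$. The estimator therefore solves $N$ box-constrained convex programs in $O(1/h)$ variables and computes $N^2$ sample averages. Each test function requires at most one scalar root, namely $\lambda$. For three arms, $N=O(h^{-3})$. For high-dimensional classes $N$ is exponentially large, and we leave open whether the search can be avoided.

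### 4.3 A Matching Lower Bound

Let $X$ be uniform on three points. For $\Delta\in[0,1/2]$, let $f$ take the values $-\frac12,\ \frac12-\Delta,\ \frac12$. Then $\gamma(f)=2\Delta/9$.

**Theorem 4.7 (Lower Bound).** *Fix $\varepsilon\in(0,1]$. Consider the instances with regressor $f$ or $(1+\varepsilon)f$ and centered Gaussian noise of variance in $[1,2]$ that satisfy Assumption 1 with $T=5$, $L=26$ and $\eta=e^{-11}$. Call an estimator successful if its error in $\operatorname{dist}$ is below $\varepsilon/6$ with probability at least $3/4$.*

1. *Success on all these instances requires $n\ge c\,(\Delta\varepsilon)^{-2}$.*
2. *If the filter is also known to be nondecreasing and at least $e^{-4}$ on all of $\mathbb R$, success still requires $n\ge c\min\{(\Delta\varepsilon)^{-2},\,e^{c/\varepsilon}\}$.*

Together with Theorem 4.3, this shows that three arms with spread $\gamma$ have sample complexity $\widetilde\Theta((\gamma\varepsilon)^{-2})$. The case $\Delta=0$ of Part 2 is a two-arm trial, which needs exponentially many samples despite overlap and monotonicity.

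*Proof.* Put $\kappa=1+\varepsilon$ and $\tilde f=\kappa f$. Let $q$ and $\tilde q$ be the centered Gaussian densities with variances $1$ and $\kappa$. Since $\operatorname{dist}(f,\tilde f)=\varepsilon/3$, a successful estimator distinguishes $f$ from $\tilde f$.

Let $w=y\sqrt{\varepsilon/\kappa}$ and $\beta=\frac12\log\kappa+\frac\varepsilon8\in[0,\frac12]$. Direct computation gives
$$
\log\frac{\tilde q(y-\kappa t)}{q(y-t)}=\frac{w^2}2-\beta+\frac\varepsilon2\Big(\frac14-t^2\Big). \tag{7}
$$
At the three values $t$ of $f$, the last term lies in $[0,\varepsilon\Delta/2]$.

For Part 1, take $\log s=-2$ and $\log\tilde s=-2-w^2/2+\beta$. Both instances satisfy Assumption 1 with the stated constants, and $0\le\log(\tilde k/k)\le\varepsilon\Delta/2$ everywhere. Set $\tau=0$.

For Part 2, let $\bar w$ be $w$ clipped to $[-1,1]$, and take
$$
\log s=\bar w-2,\qquad \log\tilde s=\bar w-2-\bar w^2/2+\beta.
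$$
Both filters are nondecreasing with values in $[e^{-4},e^{-1}]$. The same bound on $\log(\tilde k/k)$ holds where $|w|\le1$. Under either instance, the remaining outcomes have probability at most $\tau=Ce^{-c/\varepsilon}$.

In both parts, the uncensored outcomes contribute at most $C(\varepsilon^2\Delta^2+\tau)$ to the squared Hellinger distance $H^2$ between the two observation laws. The censoring probabilities are at least $1-e^{-1}$ and differ by at most $C(\varepsilon\Delta+\tau)$, so their contribution obeys the same bound. By Le Cam's two-point argument [Tsy09], distinguishing two laws with error at most $1/4$ requires $nH^2\ge c$. Both claims follow. ∎

## 5 Implications of Our Results

### 5.1 When $s^\star$ Is Identified, and When Only $f^\star$ Is

Using one-sided noise, [KLMZ26, Theorem 5.1] construct classes in which $f^\star$ is identifiable but $s^\star$ is not. Under outcome-only selection, the same separation occurs for every noise density in $\mathbb Q_{\log}$, and it depends on the arithmetic of the values of $f^\star$.

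**Theorem 5.1.** *Work in $(\mathbb S_+,\mathbb Q_{\log})$ and suppose Condition 1 holds.*

1. *If $f(X)$ is not almost surely contained in an arithmetic progression, then $s$ and the law of $(X,Y)$ are identified.*
2. *If $f(X)\in t+p\mathbb Z$ almost surely for some $p>0$, and $\sup s<1$, then neither is identified.*

*Proof.* For Part 1, take an equivalent instance. By Theorem 4.1, we may assume $\tilde f=f$ after translating $\tilde q$. The ratio $\rho=\tilde q/q$ then satisfies $\rho(y-f(x))=s(y)/\tilde s(y)$ for a.e. $y$, for all $x$ in a set of full measure. Every difference of two such values $f(x)$ is therefore an a.e.-period of $\rho$.

The a.e.-periods form a closed subgroup of $\mathbb R$, because translation of $\arctan\rho$ is continuous in $L^1_{\rm loc}$. By hypothesis this subgroup is not cyclic, so it is all of $\mathbb R$. Hence $\rho$ is a.e. constant. Normalization gives $\tilde q=q$, and then $\tilde s=s$.

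For Part 2, let $\rho(v)$ be proportional to $1+\theta\cos(2\pi v/p)$, normalized so that $\int\rho q=1$. Put $\tilde q=\rho q$ and $\tilde s(y)=s(y)/\rho(y-t)$. For small $\theta>0$ we have $\tilde s\le1$. The kernel is unchanged, although both the filter and the noise have changed. ∎

Thus three equally spaced effects can be estimated at a nearly parametric rate even when no amount of data determines the filter.

### 5.2 Truncated Data and Product Filters

Suppose the covariates of rejected samples are also hidden and $\mathcal D$ is unknown. Two instances with the same law of retained samples then satisfy
$$
r(x)\,s(y)\,q(y-f(x))=\tilde r(x)\,\tilde s(y)\,\tilde q(y-\tilde f(x))\qquad(\mathcal D\otimes\nu)\text{-a.e.} \tag{8}
$$
for some positive $r,\tilde r$. The same equation describes censored data when an unknown covariate filter is composed with the outcome filter.

**Theorem 5.2.** *Suppose (8) and Condition 1 hold, with filters and noise in either pair of classes from Section 3. If $\tilde f-f$ is not a.e. constant, then there is a continuous, compactly supported probability density $J$ such that $J*\log q$ equals*
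$$
\alpha+\beta z-\kappa z^2\qquad\text{or}\qquad\alpha+\beta z-\kappa e^{\lambda z}
$$
*for some $\alpha,\beta\in\mathbb R$, $\kappa>0$ and $\lambda\ne0$. In particular, $f$ is identified up to a constant if $-\log q(y)/y^2$ tends to $0$ at both ends of the line, or to $\infty$ at both ends.*

*Proof.* Follow the proof of Theorem 4.1 on a separated triple where $u-t$ is not constant. Equation (3) now has an additional constant $c_i$ on its right side.

If $u$ were constant, two translates of $q$ would be proportional. They would then be equal, which is impossible. So $\operatorname{osc}(u)>0$ as before.

Step 2 now shows that $K_{t,u}*b$ is constant, so $W_{t,u}*b$ is affine. In case (A), $G$ is affine, which contradicts (4). In case (B), $\lambda G-G'$ is affine. This gives the first form when $\lambda=0$ and the second otherwise, and (4) forces $\kappa>0$.

For the last claim, convolution with $J$ preserves the limits of $-\log q(y)/y^2$. The first form has a finite positive limit at both ends. The second has limit $0$ at one end and $\infty$ at the other. ∎

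The theorem covers Laplace, logistic and Student noise, as well as $q\propto e^{-|y|^p}$ for every $p>0$ with $p\ne2$.

Both exceptions occur. For Gaussian noise, the term in $t^2$ in (7) is absorbed by $r$. For the log-gamma density $q(v)=\exp(v-e^v)$, setting $e^{-\tilde f}=e^{-f}+1$ gives
$$
e^{-e^y}q(y-f(x))=e^{\tilde f(x)-f(x)}\,q(y-\tilde f(x)).
$$
These families are familiar exceptions in the differential analysis of additive noise models; see [ZH09, ZZH+16]. Theorem 5.2 needs only three covariate values. Theorem 4.1 shows that, for outcome-only filters, observing the rejected covariates removes both exceptions.

### 5.3 Trials, Auctions and Detection Limits

**Trials.** Suppose the arms shift a common noise distribution and share one dropout function in $\mathbb S_+$, with noise in $\mathbb Q_{\log}$. Three arms with distinct effects then identify all treatment contrasts. Under Assumption 1 with constant spread, $\widetilde O(1/\varepsilon^2)$ subjects estimate them to accuracy $\varepsilon$. This includes the contrast between the first two arms, which those arms alone may fail to identify.

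**Auctions and Occupational Choice.** Let $Y$ be a log value, and suppose a bidder enters when $Y$ exceeds a log cost that is independent of $(X,\xi)$. The filter is then the distribution function of the log cost. If the log cost is unbounded below, three categories with distinct regression values identify their differences for all noise in $\mathbb Q_{\log}$. If it is bounded below, the same holds for noise in $\mathbb Q_{\rm an}$. The argument also applies to one sector of an extended Roy model when the net outside option is independent of $(X,\xi)$.

**Known Shifts of the Filter.** In a flux-limited survey, selection has the form $s(y-m(x))$, where $m$ is a known distance correction. Replacing $Y$ by $Y-m(X)$ gives an outcome-only model. So $f$ is identified up to a constant whenever $f-m$ takes at least three values.

## Appendix A: Details Omitted from the Proof of Theorem 4.3 (Pilot Fit)

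*Proof of Lemma 4.5.* Let $\|\cdot\|$ denote the $L_2(\mathcal D\otimes\nu)$ norm on $\mathcal X\times\mathcal Y$. Let $\widehat{\mathbb E}$ denote the empirical mean over the first half of the sample, and put $R_\phi=\Lambda_\phi-\Lambda_\ell$. Then
$$
\mathbb E R_\phi=\mathbb E_X\int_{\mathcal Y}e^{\ell}\big(e^{\phi-\ell}-1-(\phi-\ell)\big)\,dy.
$$
The function $\ell$ and all $\phi\in\mathcal H$ are uniformly bounded, so
$$
c\|\phi-\ell\|^2\le\mathbb E R_\phi\le C\|\phi-\ell\|^2,\qquad |R_\phi|\le C,\qquad \mathbb E R_\phi^2\le C\|\phi-\ell\|^2\le C\,\mathbb E R_\phi.
$$
For fixed $\phi$ and $z>0$, Bernstein's inequality gives, with probability at least $1-2e^{-z}$,
$$
|\widehat{\mathbb E}R_\phi-\mathbb E R_\phi|\le\tfrac12\,\mathbb E R_\phi+Cz/n.
$$

Round the values of $\alpha$ and $\beta$ to grids of mesh $h$. This produces a subset of $\mathcal H$ of size at most $N(C/h)^{C/h}$ and changes each $R_\phi$ by at most $Ch$. Take $z=\log(4N/\delta)+(C/h)\log(C/h)$. The lower bound on $n$ gives $z/n\le Ch$. By a union bound, with probability at least $1-\delta/2$,
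$$
|\widehat{\mathbb E}R_\phi-\mathbb E R_\phi|\le\tfrac12\,\mathbb E R_\phi+Ch\qquad\text{for all }\phi\in\mathcal H. \tag{9}
$$

Define $\phi_0\in\mathcal H$ by taking $g=g_0$, $\alpha=a$, and $\beta$ a step approximation of $b$. By (5) and the Lipschitz bound on $b$,
$$
|\phi_0-\ell|\le2Lh+L|g_0-f^\star|.
$$
Since $|g_0-f^\star|\le2$, we have $\mathbb E(g_0-f^\star)^2\le2h$, and so $\mathbb E R_{\phi_0}\le Ch$.

Finally, $\widehat{\mathbb E}R_{\hat\ell}\le\widehat{\mathbb E}R_{\phi_0}$ by the choice of $\hat\ell$. Applying (9) to both functions gives
$$
c\|\hat\ell-\ell\|^2\le\mathbb E R_{\hat\ell}\le3\,\mathbb E R_{\phi_0}+Ch\le Ch.\qquad∎
$$
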